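# A SHORT CONVERGENCE PROOF FOR THE GAUSS-SEIDEL LINEAR APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the global convergence of the algorithm of Guélat, Florian and Crainic for multiproduct network assignment, that is, the cyclic block Frank-Wolfe method with exact line search. The objective is convex and continuously differentiable, and the feasible set is a product of compact convex sets. Neither strict convexity nor a Lipschitz gradient is required. One chain of four inequalities shows that a cycle over the $n$ blocks satisfies the descent estimate of an ordinary Frank-Wolfe step, with the error term multiplied by $n$. Convergence follows at once. If the curvature constant $C$ of the objective is finite, the same estimate bounds the objective error after $k\ge1$ cycles by $2nC/(k+2)$.

**Key words:** multicommodity flows, Gauss-Seidel method, Frank-Wolfe method, exact line search, global convergence.

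## RÉSUMÉ

Nous donnons une preuve courte de la convergence globale de la méthode de Frank-Wolfe cyclique par blocs avec recherche linéaire exacte, pour une fonction convexe continûment différentiable sur un produit de convexes compacts. Une chaîne de quatre inégalités montre qu'un cycle sur les $n$ blocs vérifie l'estimation de descente d'un pas de Frank-Wolfe ordinaire, le terme d'erreur étant multiplié par $n$.

**Mots-clés :** multiflots, méthode de Gauss-Seidel, méthode de Frank-Wolfe, recherche linéaire exacte, convergence globale.

## 1.0 Introduction

Guélat, Florian and Crainic (1987) assign freight to a multimodal network by minimizing a convex, differentiable total cost over a product of polytopes, one for each commodity. Their algorithm visits the commodities in turn and performs, for each, one iteration of the method of Frank and Wolfe (1956) with an exact line search. Their main theorem states that the algorithm either stops at an optimal flow or generates a sequence whose accumulation points are all optimal. The difficulty is that each commodity sees a different gradient, and that an exact line search may take a long step while hardly decreasing the cost.

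A first class of analyses proceeds by passing to the limit. The original argument uses four lemmas and three corollaries to verify the hypotheses of a theorem of Zangwill (1969), among them the closedness of the algorithmic map. This property can in fact fail, as we show in section 5. Patriksson (1998) treats sequential decomposition with line searches within the general theory of cost approximation methods. When each block is minimized completely, Zadeh (1970), Grippo and Sciandrone (2000) and Tseng (2001) obtain convergence under pseudoconvexity assumptions. A limiting argument for the present algorithm has two stages. One extracts a subsequence along which all the intermediate points of a cycle converge. One must then transfer optimality conditions between their possibly distinct limits, for instance by the constancy of the gradient observed by Mangasarian (1988).

A second class of analyses is quantitative and assumes a Lipschitz gradient. Beck, Pauwels and Sabach (2015) obtain $O(1/k)$ rates for predefined, adaptive and backtracking steps, and for exact line search when the smooth objective is quadratic. They bound the change of the gradient during a cycle by the distance travelled. Braun, Halbey, Pokutta and Woodstock (2024) treat short and adaptive steps with very general block orders, and bound this change by the cocoercivity inequality. Hong, Wang, Razaviyayn and Luo (2017) obtain a similar rate for complete block minimization.

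The proof given here, for a convex continuously differentiable cost on a product of compact convex sets, needs no closed maps, no subsequences, and no estimate of the step lengths or of the change of the gradient between iterates. It compares the tangent planes at two consecutive iterates at a single feasible point.

Several of its ingredients have precedents. The closest work is that of Braun et al., who also telescope a gap over the blocks that remain to be updated. An estimate of the same shape as our Lemma 1 is proved by Beck et al. for predefined steps. Bounding a function at one point from below by convexity and from above by smoothness is the device of the textbook proof of cocoercivity (Nesterov, 2004, Theorem 2.1.5). The passage from a descent estimate to convergence is standard for one block; see Jaggi (2013) and, for uniformly continuous gradients, Xu (2017). What we add is the choice of the comparison point, which lets the optimality condition of the line search replace all the intermediate estimates.

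We first state the problem and the algorithm. We then prove the convergence theorem and deduce a rate. Finally, we examine the closedness of the algorithmic map on a small network.

## 2.0 The Multiproduct Problem

Let the products be numbered $p=1,\dots,n$, and write a flow as $v=(v^1,\dots,v^n)$. The problem is

$$\text{Min } F(v),\quad\text{subject to } v\in\Omega=\Omega^1\times\dots\times\Omega^n. \qquad [P]$$

The following assumptions hold throughout.

**Assumption 1:** Each $\Omega^p$ is a nonempty compact convex subset of a Euclidean space.

**Assumption 2:** $F$ is differentiable on an open set containing $\Omega$. On $\Omega$, $F$ is convex and $\nabla F$ is continuous.

These cover the setting of Guélat et al., where the $\Omega^p$ are polytopes and $F$ is convex and differentiable on a neighbourhood of $\Omega$. The continuity of $\nabla F$, which they also use, is then automatic, since a differentiable convex function on an open convex set is continuously differentiable (Rockafellar, 1970, Corollary 25.5.1).

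Gradients are row vectors, and $\nabla_pF$ is the block of $\nabla F$ that contains the marginal costs of product $p$. Let $F^*$ be the optimal value of [P]. By convexity, the *gap* $G$ satisfies

$$G(v):=\max_{z\in\Omega}\nabla F(v)(v-z)\ \ge\ F(v)-F^*\ \ge\ 0,\qquad v\in\Omega. \qquad [1]$$

For $0<t\le1$, we measure the error of linear approximation by

$$\varepsilon(t):=\max_{x,u\in\Omega}\left\{\frac{F(x+t(u-x))-F(x)}{t}-\nabla F(x)(u-x)\right\}. \qquad [2]$$

By the mean value theorem, the expression in braces equals $\big(\nabla F(x+\theta t(u-x))-\nabla F(x)\big)(u-x)$ for some $\theta\in(0,1)$. Since $\Omega$ is bounded and $\nabla F$ is uniformly continuous on it, $\varepsilon(t)\to0$ as $t\to0$.

## 3.0 The Solution Algorithm

**Algorithm A**

**Step 0 - Initialization.** Choose $v\in\Omega$.

**Step 1 - Major cycle.** Set $x_0=v$. For $p=1,\dots,n$, perform the following minor cycle.

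- Choose $w^p$ that minimizes $\nabla_pF(x_{p-1})\,w$ over $w\in\Omega^p$.
- Let $d_p$ equal $w^p-v^p$ in block $p$ and zero in the other blocks.
- If $\nabla F(x_{p-1})d_p=0$, set $\lambda_p=0$. Otherwise choose $\lambda_p$ that minimizes $F(x_{p-1}+\lambda d_p)$ over $\lambda\in[0,1]$.
- Set $x_p=x_{p-1}+\lambda_pd_p$.

**Step 2 - Stopping criterion.** Set $v^+=x_n$. If $v^+=v$, stop. Otherwise replace $v$ by $v^+$ and repeat step 1.

The choices among minimizers are arbitrary. We denote by $A(v)$ the set of possible results $v^+$, and by $v_0,v_1,\dots$ the successive values of $v$.

In both cases of the step size rule, $x_p$ minimizes $F$ on the segment from $x_{p-1}$ to $x_{p-1}+d_p$; in the first case this follows from convexity. Hence $F(x_p)\le F(x_{p-1})$, and the first order condition on the segment gives

$$\nabla F(x_p)(x_{p-1}+td_p-x_p)\ge0,\qquad 0\le t\le1. \qquad [3]$$

## 4.0 Convergence Analysis of the Algorithm

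The idea is to keep account, after each minor cycle, of the current cost together with the first order gain still offered by the products not yet visited.

**Lemma 1:** For all $v\in\Omega$, $v^+\in A(v)$ and $0<t\le1$,

$$F(v^+)\le F(v)-t\,G(v)+n\,t\,\varepsilon(t). \qquad [4]$$

**Proof:** Let $z$ attain the maximum in [1]. For $p=0,\dots,n$, put

$$r_p=(0,\dots,0,\ z^{p+1}-v^{p+1},\dots,z^n-v^n),\qquad \phi_p=F(x_p)+t\,\nabla F(x_p)\,r_p .$$

Then $\phi_0=F(v)-tG(v)$ and $\phi_n=F(v^+)$.

Fix $p\ge1$. The blocks $p,\dots,n$ of $x_{p-1}$ are still those of $v$, so adding $d_p+r_p$ replaces them by $w^p,z^{p+1},\dots,z^n$. Thus $x_{p-1}+d_p+r_p$ belongs to $\Omega$, and so does

$$y=x_{p-1}+t(d_p+r_p).$$

We have

$$
\begin{aligned}
\phi_p&\le F(x_p)+\nabla F(x_p)(y-x_p) &&\text{by [3]}\\
&\le F(y) &&\text{by convexity}\\
&\le F(x_{p-1})+t\,\nabla F(x_{p-1})(d_p+r_p)+t\,\varepsilon(t) &&\text{by [2]}\\
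&\le \phi_{p-1}+t\,\varepsilon(t) &&\text{by the choice of } w^p.
\end{aligned}
$$

The last line uses $\nabla F(x_{p-1})(d_p+r_p-r_{p-1})=\nabla_pF(x_{p-1})(w^p-z^p)\le0$. Summing over $p=1,\dots,n$ gives [4]. ∎

**Theorem 1:** Under Assumptions 1 and 2, the following hold for every starting point and all choices of minimizers.

(i) If $v$ is optimal, then $v^+=v$. Otherwise $F(v^+)<F(v)$. Thus Algorithm A stops exactly when the current flow is optimal.

(ii) If the algorithm does not stop, then $G(v_k)\to0$, $F(v_k)$ decreases to $F^*$, and every accumulation point of $(v_k)$ is optimal.

**Proof:** Write [4] as

$$G(v)\le\frac{F(v)-F(v^+)}{t}+n\,\varepsilon(t),\qquad 0<t\le 1. \qquad [5]$$

(i) We know that $F(v^+)\le F(v)$. If equality holds, letting $t\to0$ in [5] gives $G(v)=0$, so $v$ is optimal by [1]. Conversely, let $v$ be optimal and suppose that $x_{p-1}=v$. Then $\nabla F(v)d_p$ is nonnegative by optimality and nonpositive by the choice of $w^p$. Hence $\lambda_p=0$ and $x_p=v$. By induction, $v^+=v$.

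(ii) The values $F(v_k)$ decrease and are bounded below, so $F(v_k)-F(v_{k+1})\to0$. By [5], $\limsup_kG(v_k)\le n\,\varepsilon(t)$ for every $t\in(0,1]$. Letting $t\to0$ gives $G(v_k)\to0$, and then $F(v_k)\to F^*$ by [1]. Since $F$ is continuous and $\Omega$ is closed, every accumulation point is optimal. ∎

This completes the proof of global convergence. If the optimal flow is unique, the whole sequence converges to it, by compactness.

Lemma 1 also gives a rate, by the usual Frank-Wolfe induction. The least $C$ such that $\varepsilon(t)\le Ct/2$ for all $t\in(0,1]$ is the *curvature constant* of $F$ on $\Omega$ (Jaggi, 2013). It is at most $L\,(\operatorname{diam}\Omega)^2$ when $\nabla F$ is $L$-Lipschitz on $\Omega$.

**Corollary 1:** If, in addition to Assumptions 1 and 2, the curvature constant $C$ is finite, then every iterate $v_k$ with $k\ge1$ satisfies

$$F(v_k)-F^*\le\frac{2nC}{k+2}.$$

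**Proof:** Let $e_k=F(v_k)-F^*$. By [1] and [4], $e_{k+1}\le(1-t)e_k+nCt^2/2$. Taking $t=1$ gives $e_1\le nC/2\le 2nC/3$. If the bound holds for $k$, taking $t=2/(k+2)$ gives

$$e_{k+1}\le\frac{2nC\,(k+1)}{(k+2)^2}\le\frac{2nC}{k+3}.\qquad ∎$$

## 5.0 A Two Product Example

The map $A$ is *closed* at $v$ if $u_j\to v$, $y_j\in A(u_j)$ and $y_j\to y$ imply $y\in A(v)$. Zangwill's theorem requires this at every nonoptimal point, and Corollary 3 of the 1987 report asserts it on all of $\Omega$. The following example, which is not needed for the results above, shows that it may fail.

Two products, each with unit demand, use two parallel links. Let $a$ and $b$ be their flows on the first link, so that the feasible flows are described by $(a,b)\in[0,1]^2$. The average cost of product 1 is $1$ on both links. That of product 2 is $1+b/(1+a)$ on the first link and $4$ on the second. The total cost is

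$$F(a,b)=5-3b+\frac{b^2}{1+a},$$

which is convex and smooth for $a>-1$. On the square,

$$\frac{\partial F}{\partial a}=-\frac{b^2}{(1+a)^2},\qquad \frac{\partial F}{\partial b}=\frac{2b}{1+a}-3<0 .$$

Starting from $(0,b)$ with $b>0$, the first minor cycle moves $a$ to $1$ and the second moves $b$ to $1$. Starting from $(0,0)$, the first directional derivative vanishes, so $\lambda_1=0$. Therefore

$$A(0,b)=\{(1,1)\}\quad\text{for }0<b\le1,\qquad A(0,0)=\{(0,1)\}.$$

Hence $A$ is not closed at $(0,0)$, which is not optimal. The omission lies in Lemma 4 of the report, whose proof does not check the rule $\lambda=0$ in the limiting case $\nabla F(v)d=0$, $d\ne0$. Theorem 1 shows that the convergence statement of the report is nevertheless correct.

## 6.0 Conclusions

For a convex continuously differentiable cost on a product of compact convex sets, a major cycle of the Gauss-Seidel linear approximation algorithm satisfies the single estimate [4]. Its proof uses the line search, convexity, differentiability and the linear subproblem, one for each inequality of the chain. Global convergence and the validity of the stopping criterion follow directly from it, as does an $O(1/k)$ rate when the curvature constant is finite.

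## REFERENCES

BECK, A., PAUWELS, E., SABACH, S. (2015) "The Cyclic Block Conditional Gradient Method for Convex Optimization Problems", SIAM Journal on Optimization 25:2024-2049.

BRAUN, G., HALBEY, J., POKUTTA, S., WOODSTOCK, Z. (2024) "Flexible Block-Iterative Analysis for the Frank-Wolfe Algorithm", arXiv:2409.06931.

FRANK, M., WOLFE, P. (1956) "An Algorithm for Quadratic Programming", Naval Research Logistics Quarterly 3:95-110.

GRIPPO, L., SCIANDRONE, M. (2000) "On the Convergence of the Block Nonlinear Gauss-Seidel Method under Convex Constraints", Operations Research Letters 26:127-136.

GUÉLAT, J., FLORIAN, M., CRAINIC, T.G. (1987) "A Multimode Multiproduct Network Assignment Model for Strategic Planning of Freight Flow", publication #549, Centre de recherche sur les transports, Université de Montréal.

HONG, M., WANG, X., RAZAVIYAYN, M., LUO, Z.-Q. (2017) "Iteration Complexity Analysis of Block Coordinate Descent Methods", Mathematical Programming 163:85-114.

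JAGGI, M. (2013) "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization", Proceedings of the 30th International Conference on Machine Learning, 427-435.

MANGASARIAN, O.L. (1988) "A Simple Characterization of Solution Sets of Convex Programs", Operations Research Letters 7:21-26.

NESTEROV, Y. (2004) "Introductory Lectures on Convex Optimization", Kluwer, Boston.

PATRIKSSON, M. (1998) "Decomposition Methods for Differentiable Optimization Problems over Cartesian Product Sets", Computational Optimization and Applications 9:5-42.

ROCKAFELLAR, R.T. (1970) "Convex Analysis", Princeton University Press, Princeton, NJ.

TSENG, P. (2001) "Convergence of a Block Coordinate Descent Method for Nondifferentiable Minimization", Journal of Optimization Theory and Applications 109:475-494.

XU, H.-K. (2017) "Convergence Analysis of the Frank-Wolfe Algorithm and Its Generalization in Banach Spaces", arXiv:1710.07367.

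ZADEH, N. (1970) "A Note on the Cyclic Coordinate Ascent Method", Management Science 16:642-644.

ZANGWILL, W.I. (1969) "Nonlinear Programming: A Unified Approach", Prentice Hall, Englewood Cliffs, NJ.
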